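# The Price of Adaptivity in Least Squares, Design by Design: Confidence Bands for Network-Pooled Differential Reward Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms for mobile health pool data through regressions with a parameter for every user and time point. Because the data are adaptive, their confidence intervals multiply every standard error by the square root of the total effective dimension. We replace this factor with a computable quantity specific to the design and the target. For any adaptive design with sub-Gaussian errors, the noise in a penalized least-squares estimate is at most, up to a logarithmic factor, a leverage-weighted $\ell_1$ norm of its regression weights. Without a penalty and with Gaussian errors, this norm determines the worst-case error up to logarithms, for *every* design and target, when each row is observed once and may then be repeated. No estimator based only on the likelihood does better. For additive user and time effects with indicator features and arbitrary Laplacian penalties, the bound removes the extra dimension factor on average over decisions. With general two-dimensional features, no design-based interval around unpenalized least squares can do so in general. When effects are indexed by the vertices of one graph, the bound also improves the regret of optimism, for adaptive action sets of any size.

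## 1 Introduction

Mobile health (mHealth) studies collect few observations per participant, and treatment effects drift as participants habituate. Contextual bandit algorithms for these studies therefore pool data. Huch et al. (2023) give each user and each time point a parameter, tie neighboring parameters together with graph Laplacian penalties, and fit the model by least squares on doubly robust pseudo-rewards. The hope is that uncertainty about one user at one time stays small, however many other parameters enter the model.

The obstacle is adaptivity. In a fixed design, the error of an estimate is comparable to its standard error. In an adaptive design, the usual guarantee is larger by a factor $\sqrt\Gamma$, where $\Gamma$ is the effective dimension of the whole model (Abbasi-Yadkori et al., 2011). After $K$ stages of recruitment there are about $K^2/2$ observations and order $K$ parameters. Typical standard errors are then of order $K^{-1/2}$, and the factor $\sqrt\Gamma$ can cancel all of this gain. The factor is known to be necessary for some designs. What has been missing is a way to tell how much of it is real for the design at hand.

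This paper makes four contributions.

1. **A general inequality (Theorem 1).** Write an unpenalized least-squares estimate as $\sum_j w_jy_j$. Under any adaptive design with $N$ rows and $\sigma$-sub-Gaussian errors, with probability $1-\delta$ its error is at most
$$2\sigma\sqrt{\log(2N/\delta)}\,\sum_j|w_j|\sqrt{h_j},$$
where $h_j$ is the leverage of row $j$ on arrival. This holds for all targets at once. A penalty adds terms of the same form and the usual shrinkage bias.

2. **Sharpness for every design (Theorem 2).** Take any design with Gaussian errors and no penalty, and let an experimenter repeat any rows once after seeing the responses. Up to logarithms, the worst-case error is the largest value that the sum above can take.

3. **The consequences for pooling (Theorems 3 and 5).** With additive user and time effects, indicator features, and any cohesion graphs, the root-mean-square noise bound over $n$ decisions is $\tilde O(\sigma\sqrt{(\Gamma+1)/n})$. This is the rate of a fixed design with $\Gamma$ parameters. With general features of dimension two, it can fail by a nearly square-root factor in the number of users.

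4. **A regret bound (Theorem 4).** When effects are indexed by the vertices of a single graph and have bounded penalty norm, optimism with one regression has regret $\tilde O(\sqrt{(\Gamma+1)n})$ in place of $\tilde O(\Gamma\sqrt n)$. Action sets may be adaptive and of any size.

Section 2 reviews related work, and Section 3 sets up the model. Section 4 gives the band and its analysis. Section 5 works through three designs, and Section 6 discusses limitations. The proofs are in the appendices.

## 2 Related Work

The closest works are Abbasi-Yadkori et al. (2011) and Lin et al. (2023). The first gives the self-normalized ellipsoid, which Theorem 1 implies up to a logarithmic factor. The second reduces the dimension factor when all but a few covariates are drawn i.i.d. We place no restriction on how the rows are chosen. Huch et al. (2024), the later version of the work that motivates ours, use a logarithmic radius for pooled effects under further assumptions on the design. Our lower bounds concern unpenalized least squares without those assumptions.

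**Lower bounds for adaptive regression.** Lattimore & Szepesvári (2020, Exercise 20.2) give a design in which least squares loses the square root of the dimension. Khamaru et al. (2021) and Lattimore (2023) construct designs in which every estimator does. Theorem 2 covers fewer estimators but applies to every design. Mikusheva & Sølvsten (2023) compute the bias of least squares under linear feedback with finitely many lags.

**Leverage scores.** For fixed designs, bounding projected noise coordinatewise and pairing it with an $\ell_1$ norm is familiar from work on Lewis weights (Talagrand, 1990). Leverage on arrival is used in online row sampling (Cohen et al., 2016). Our proof carries the first idea to adaptive designs by a summation by parts of the kind used in Kronecker's lemma.

**Electrical flows.** Two-way regressions are electrical networks; see Jochmans & Weidner (2019). Schild et al. (2018) proved that electrical flows are short on average. Gurel-Gurevich et al. (2026) sharpened their bound with a heat-kernel entropy argument. Lemma 3 follows that argument and adds a separate set of queries. Lemma 4 is a sequential variant.

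**Graph bandits.** Ellipsoid-based algorithms for Laplacian penalties have regret bounds linear in the effective dimension (Cesa-Bianchi et al., 2013; Valko et al., 2014). Elimination methods achieve its square root, but need action sets that do not react to past rewards (Valko et al., 2013; 2014). Inverse gap weighting allows such reactions, but pays polynomially in the number of actions (Foster & Rakhlin, 2020).

## 3 Model and Problem Statement

Data arrive in stages $k=1,\dots,K$. Stage $k$ has a fixed finite index set $I_k$. For each $j\in I_k$, a row $x_j\in\mathbb R^D$ is chosen and
$$y_j=x_j^\top\Theta+\epsilon_j$$
is observed. Rows may be zero, and a stage may consist of a single decision.

**Assumption 1.** *For a filtration $(\mathcal F_k)$, the rows of stage $k$ are $\mathcal F_{k-1}$-measurable and its responses are $\mathcal F_k$-measurable. For every vector $a$,*
$$\mathbb E\Big[\exp\Big(\sum_{j\in I_k}a_j\epsilon_j\Big)\,\Big|\,\mathcal F_{k-1}\Big]\le \exp(\sigma^2\|a\|_2^2/2).$$

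A quadratic penalty is described by deterministic rows $x_j$, $j\in I_0$, where $I_0$ may be empty. Let $k(j)$ be the stage of row $j$, let $\mathcal O_k=I_0\cup\dots\cup I_k$, and let $N=|\mathcal O_K|$. The penalized least-squares estimate is
$$\hat\Theta_k=V_k^+\sum_{j\in\mathcal O_k\setminus I_0}x_jy_j,\qquad V_k=\sum_{j\in\mathcal O_k}x_jx_j^\top,$$
where $+$ denotes the pseudoinverse. We want intervals for $x^\top\Theta$ that hold for all $k$ and all $x\in\operatorname{range}(V_k)$.

### 3.1 Doubly Robust Pseudo-Rewards

In the model of Huch et al. (2023), user $i$ at time $t$ in state $s$ has mean reward
$$r_{i,t}(s,a)=g_t(s)+\varphi(s,a)^\top(\theta+\theta_i^{\rm user}+\theta_t^{\rm time})\,1\{a>0\}. \tag{1}$$
Here $g_t$ is an arbitrary baseline and $\varphi(s,a)\in\mathbb R^p$. We allow several decisions to share a time effect.

Stack the parameters into $\Theta$. At decision $j$, a candidate treatment $\bar a$ has differential reward $\phi_j^\top\Theta$ for a known vector $\phi_j$. It is delivered ($Z_j=1$) with known probability $\pi_j$, and otherwise action $0$ is taken. Write $A_j$ for the action and $R_j$ for the reward. Given a working model $f$ fitted to earlier stages, set $\omega_j^2=\pi_j(1-\pi_j)$ and
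$$\tilde R_j=f(s,\bar a)-f(s,0)+\frac{Z_j-\pi_j}{\omega_j^2}\{R_j-f(s,A_j)\},\qquad x_j=\omega_j\phi_j,\qquad y_j=\omega_j\tilde R_j .$$

**Assumption 2.** *The states, candidates, probabilities, and working model of stage $k$ are $\mathcal F_{k-1}$-measurable, and its decisions are conditionally independent. For constants $c\in(0,1/2]$ and $F$, we have $c\le\pi_j\le1-c$ and $|r-f|\le F$. Given $\mathcal F_{k-1}$ and the action, the reward noise is centered and $\sigma_0$-sub-Gaussian.*

This implies Assumption 1 with $\sigma^2=(\sigma_0^2+F^2)/c$ (Appendix A). States may depend on earlier actions and rewards in any way.

### 3.2 Network Designs

A *network row* is a scalar multiple of $e_u-e_v$ or of $e_u$. It represents a weighted edge from $u$ to $v$, or from $u$ to a ground vertex. A design is a *network design* if, in some fixed coordinates, all its data and penalty rows are network rows.

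Model (1) with ridge and Laplacian penalties is a network design whenever every $\varphi(s,a)$ is a multiple of a coordinate vector. We call such features *indicator features*. They include $p=1$ and all saturated models for discrete states and actions. To see the claim, use the entries of $\theta$, $\theta+\theta_i^{\rm user}$, and $-\theta_t^{\rm time}$ as coordinates. Then:

- An observation joins a user to a time point.
- A cohesion penalty joins two users or two time points.
- The ridge penalty joins each user to $\theta$, and joins $\theta$ and each time point to the ground.

The quantities in Theorem 1 do not change under an invertible change of coordinates.

## 4 Leverage-Weighted Confidence Bands

### 4.1 Construction

A data row is scored by its leverage on arrival. A penalty row is scored by the leverage that it has lost:
$$h_{j,k}=\begin{cases}h_j:=x_j^\top V_{k(j)}^+x_j, & j\notin I_0,\\[2pt] x_j^\top(V_0^+-V_k^+)x_j+1/N, & j\in I_0.\end{cases}$$
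Define
$$W_k(x)=\sum_{j\in\mathcal O_k}|x^\top V_k^+x_j|\sqrt{h_{j,k}},\qquad \Gamma_k=\sum_{j\in\mathcal O_k\setminus I_0}h_j,\qquad \ell=\log\frac{2N}{\delta}.$$

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, for all $k\le K$ and all $x\in\operatorname{range}(V_k)$,*
$$|x^\top(\hat\Theta_k-\Theta)|\le 2\sigma\sqrt\ell\;W_k(x)+|x^\top V_k^+V_0\Theta|. \tag{2}$$
*Moreover, $\sum_{j\in\mathcal O_k}h_{j,k}\le2\Gamma_k+1$. If $V_0\succ0$, then $\Gamma_k\le\log(\det V_k/\det V_0)$.*

The last term of (2) is the shrinkage bias. It is at most $B\|x\|_{V_k^+}$ if $\|\Theta\|_{V_0}\le B$. Suppose instead that we know bounds $|x_j^\top\Theta|\le B_j$ for $j\in I_0$, as Huch et al. (2023) assume. Then it is at most
$$W_k^{\rm bias}(x)=\sum_{j\in I_0}B_j|x^\top V_k^+x_j|.$$

By Cauchy–Schwarz, $W_k(x)\le\sqrt{2\Gamma_k+1}\,\|x\|_{V_k^+}$. The band is thus never wider than the ellipsoid by more than a logarithmic factor, and it can be much narrower. In an unpenalized multi-armed bandit, an arm pulled $m$ times has $W_k(e_u)=m^{-1}\sum_{i\le m}i^{-1/2}\le2/\sqrt m$, whatever the number of arms.

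The difficulty is that the final regression weights depend on the noise. The proof rewrites $\sum_jx_j\epsilon_j$ exactly as $\sum_jx_j\zeta_j$, where each $\zeta_j$ is a scalar martingale of size about $\sqrt{h_{j,k}}$. Once these scalars are bounded, the weights can be arbitrary.

### 4.2 Sharpness for Every Design

Fix any $z_1,\dots,z_m$ spanning $\mathbb R^D$. The *two-stage experiment* has no penalty and independent $N(0,1)$ errors. Stage 1 observes every row once. A *rule* then chooses $S\subseteq\{1,\dots,m\}$ from the responses, and stage 2 observes the rows in $S$ again. Write $\hat\Theta=\hat\Theta_2$ and
$$V=\sum_jz_jz_j^\top,\qquad V_S=V+\sum_{j\in S}z_jz_j^\top,\qquad h_j=z_j^\top V^{-1}z_j,$$
$$W^*(x)=\max_S\sum_{j=1}^m|x^\top V_S^{-1}z_j|\sqrt{h_j}.$$
The quantity in Theorem 1 always satisfies $W_2(x)\le2W^*(x)$.

**Theorem 2.** *In the two-stage experiment, the following hold for every design and every $x\in\mathbb R^D$.*

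*(a) For every $\Theta$ and every rule, $\mathbb E|x^\top(\hat\Theta-\Theta)|\le4\sqrt{\log(4m)}\;W^*(x)$.*

*(b) For every $\Theta$, there is a rule under which*
$$\mathbb E\,x^\top(\hat\Theta-\Theta)\ge\frac{W^*(x)}{300\lceil\log_2(2D)\rceil},\qquad \operatorname{Var}(x^\top\hat\Theta)\le2x^\top V^{-1}x .$$

*(c) No estimator $\psi(S,\hat\Theta)$ of $x^\top\Theta$ has smaller mean absolute error than $x^\top\hat\Theta$ in the worst case over $\Theta$ and rules.*

The price of adaptivity in this experiment is therefore $W^*(x)/\|x\|_{V^{-1}}$, up to logarithms. For $z_j=e_j$, this ratio is $1$ at $x=e_1$ and $\sqrt D$ at $x=\sum_je_j$.

The pair $(S,\hat\Theta)$ determines the likelihood up to a constant, so part (c) covers penalized-likelihood and Bayesian estimators with fixed tuning. Some restriction is needed, since an analyst who knows that stage 1 was fixed can discard stage 2.

### 4.3 Width on Networks

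**Theorem 3.** *Consider a network design. Let $\mathcal X$ be a finite list of network rows, possibly chosen after seeing the data, with $\sum_{x\in\mathcal X}xx^\top\preceq\rho V_k$. Then, for every realization,*
$$\sum_{x\in\mathcal X}W_k(x)^2\le16\rho\,(2\Gamma_k+1)\log^2(D+1).$$
*The same bound holds for $W_k^{\rm bias}$ with $\sum_{j\in I_0}B_j^2$ in place of $2\Gamma_k+1$.*

The observed rows satisfy the condition with $\rho=1$. No degree, connectivity, or eigenvalue condition is needed.

### 4.4 Regret Analysis

In this subsection, each combination of user, time, state, and treatment is assigned to a vertex $v$ of a known weighted graph with $D$ vertices and Laplacian $L$. Its differential reward is $\Theta_v$, and $V_0=\gamma I+\lambda L$, with one penalty row per vertex and per edge. For indicator features, this covers cohesion across users, and also user-by-time effects on a product graph. It does not cover the additive model (1).

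**Algorithm 1 (optimism with the band).** For decisions $k=1,\dots,n$, each treated as a stage:

1. Receive a nonempty set $\mathcal A_k$ of vertices, which may depend on the past.
2. For $v\in\mathcal A_k$, compute $U_k(v)=\hat\Theta_{k-1,v}+2\sigma\sqrt\ell\,W_{k-1}(e_v)+B\|e_v\|_{V_{k-1}^{-1}}$.
3. Choose $(v_k,\pi_k)\in\mathcal A_k\times\{c,1-c\}$ to maximize $\pi\,U_k(v)$.
4. Deliver treatment $v_k$ with probability $\pi_k$, and update the regression as in Section 3.1.

Following Greenewald et al. (2017), we compare with the best policy that obeys the same probability limits:
$$\operatorname{Regret}_n=\sum_{k=1}^n\Big(\max_{v\in\mathcal A_k,\ c\le\pi\le1-c}\pi\Theta_v-\pi_k\Theta_{v_k}\Big).$$

**Theorem 4.** *Suppose Assumption 2 holds, $0<\gamma\le1$, $\|\Theta\|_\infty\le1$, and $\|\Theta\|_{V_0}\le B$. Let $\ell_1=4+\log(2D+n/\gamma)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
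$$\operatorname{Regret}_n\le4\Gamma_n+\big(16\sigma\sqrt\ell\,\ell_1^{3/2}+3B\big)\sqrt{n(2\Gamma_n+1)/c}.$$

Since $\Gamma_n\le n$, this is $\tilde O(\sqrt{n(\Gamma_n+1)})$ for fixed $\sigma$, $B$, and $c$.

## 5 Examples

### 5.1 Staged Recruitment

Consider model (1) with indicator features, Assumption 2, and known bounds $B_j$. The half-widths $2\sigma\sqrt\ell\,W_K+W_K^{\rm bias}$ cover all differential rewards simultaneously. Apply Theorem 3 to the vectors $\phi_j$ with $\rho=1/\{c(1-c)\}$. The root-mean-square half-width over the $n$ decisions is at most
$$\frac{4\log(D+1)}{\sqrt{c(1-c)\,n}}\Big\{2\sigma\sqrt{\ell(2\Gamma_K+1)}+\Big(\sum_jB_j^2\Big)^{1/2}\Big\}.$$

Under staged recruitment, $n=K(K+1)/2$ and $D=p(2K+1)$. Take bounded features and effects, fixed positive penalty weights, and graphs with $O(K)$ edges. Then $\Gamma_K=O(pK\log K)$ and $\sum_jB_j^2=O(pK)$, so the bound is $\tilde O(\sqrt{p/K})$.

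For comparison, let $d_{\rm eff}=\operatorname{tr}\{(V_K-V_0)V_K^{-1}\}$. The ellipsoid has root-mean-square half-width at least $\sigma d_{\rm eff}/\sqrt n$. This does not shrink when $d_{\rm eff}$ is of order $K$.

### 5.2 Parallel Paths

Theorem 3 controls an average, and individual intervals can be wide. Following Schild et al. (2018), join two vertices by one edge and by $r$ disjoint paths of odd length $r\ge3$. This graph is bipartite, so it is a two-way design with $p=1$. Ground one vertex.

The fitted value on the single edge has variance $1/2$. It puts weight $1/(2r)$ on each of the $r^2$ path edges, and each of these has leverage at least $1-1/r$. Hence $W^*\ge r/3$, and Theorem 2 gives a rule with bias of order at least $\sqrt D/\log D$.

### 5.3 Two-Dimensional Features

The restriction to indicator features cannot be dropped, even if our band is replaced by another.

**Theorem 5.** *For infinitely many $K$, there is a design for model (1) with $p=2$, unit-length features, $K$ users, $K$ time effects, and $4K$ rows that has the following property in the two-stage experiment. Suppose that half-widths $\hat w(S,x)$ satisfy*
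$$\mathbb P\{|x^\top(\hat\Theta-\Theta)|\le\hat w(S,x)\}\ge3/4$$
*for every row $x$ and every rule. Then, for a random $S$ drawn independently of the responses, the expected average of $\hat w(S,x)$ over the rows is at least $\sqrt K/(64\log_2^{5/2}K)$.*

Here least squares is computed on the span of the rows, and under that random $S$ every fitted value has variance at most one. For any network design with $4K$ rows in the same experiment, Theorems 1 and 3 give average half-width $O(\log^{3/2}K)$.

## 6 Discussion and Future Work

The cost of adaptive sampling for least squares is governed by how widely an estimate spreads its weight over influential observations. On networks, that spread is only logarithmic on average.

Three limitations remain. First, we have not proved a regret bound for the additive model (1). It would follow from a version of Lemma 4 in which new edges join two non-ground vertices, and we do not know whether that version holds. Second, Theorem 2 does not show that the penalty terms in $W_k$ are sharp, and it does not cover estimators that use the responses in their order of collection. Third, the working model must be fitted to earlier stages. Cross-fitting with later data falls outside our assumptions.

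# Appendices

## A Preliminaries

**Assumption 2 implies Assumption 1.** Condition on $\mathcal F_{k-1}$ and drop the index $j$. Let $d(Z)$ be the value of $r-f$ at the action taken, let $\eta$ be the reward noise, and put $U=(Z-\pi)d(Z)/\omega$. Then $\mathbb EU=\omega\{d(1)-d(0)\}$, so
$$\epsilon=U-\mathbb EU+(Z-\pi)\eta/\omega .$$
We have $|Z-\pi|/\omega\le c^{-1/2}$. Integrate out $\eta$ given $Z$, and then apply Hoeffding's lemma to $U$. This gives variance proxy $(\sigma_0^2+F^2)/c$. Conditional independence within the stage completes the argument.

**Lemma 1.** *If $0\preceq A\preceq C$ and $x\in\operatorname{range}(A)$, then*
$$x^\top C^+(C-A)C^+x\le x^\top A^+x-x^\top C^+x .$$

*Proof.* Let $u=C^+x$, so that $Cu=x$. Since $x^\top A^+x=\max_v(2v^\top x-v^\top Av)$,
$$x^\top A^+x\ge2u^\top x-u^\top Au=u^\top x+u^\top(C-A)u.\qquad\square$$

Below, $j\ni u$ means that coordinate $u$ of $x_j$ is nonzero. Square roots and logarithms of vectors are taken entrywise.

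**Lemma 2.** *For network rows $x_j$, numbers $b_j\ge0$, and a vector $g\ge0$,*
$$\sum_jb_j|x_j^\top g|\le\Big\{\sum_j(x_j^\top\sqrt g)^2\Big\}^{1/2}\Big\{2\sum_ug(u)\sum_{j\ni u}b_j^2\Big\}^{1/2}. \tag{3}$$
*For a weighted graph Laplacian $L$ and $g>0$,*
$$4\sqrt g^{\,\top}L\sqrt g\le(\log g)^\top Lg. \tag{4}$$

*Proof.* Set $g=0$ at the ground. An edge with endpoints $u,v$ satisfies $|x_j^\top g|=|x_j^\top\sqrt g|\,(\sqrt{g(u)}+\sqrt{g(v)})$, so (3) follows from Cauchy–Schwarz. For (4), sum the inequality $4(\sqrt a-\sqrt b)^2\le(a-b)(\log a-\log b)$ over the edges. That inequality is Cauchy–Schwarz applied to $\int_b^at^{-1/2}dt$. $\square$

## B Proof of Theorem 1

**Redistributing the noise.** For $j\in\mathcal O_k$, define
$$\zeta_{j,k}=\sum_{l=\max(k(j),1)}^k\ \sum_{i\in I_l}(x_j^\top V_l^+x_i)\,\epsilon_i,\qquad Q_{j,k}=\sum_{l=\max(k(j),1)}^k\ \sum_{i\in I_l}(x_j^\top V_l^+x_i)^2 .$$
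Exchanging the order of summation gives
$$\sum_{j\in\mathcal O_k}x_j\zeta_{j,k}=\sum_{l=1}^k\sum_{i\in I_l}V_lV_l^+x_i\epsilon_i=\sum_{l=1}^k\sum_{i\in I_l}x_i\epsilon_i .$$
Hence, for $x\in\operatorname{range}(V_k)$,
$$x^\top(\hat\Theta_k-\Theta)=\sum_{j\in\mathcal O_k}(x^\top V_k^+x_j)\,\zeta_{j,k}-x^\top V_k^+V_0\Theta. \tag{5}$$
It suffices to show, for each $j$, that with probability at least $1-\delta/N$ we have $|\zeta_{j,k}|\le2\sigma\sqrt{\ell h_{j,k}}$ for all $k$.

**Bounding $Q_{j,k}$.** Stage $l$ contributes $x_j^\top V_l^+(V_l-V_{l-1})V_l^+x_j$ to $Q_{j,k}$. If $l=k(j)$, this is at most $h_j$. If $l>k(j)$, Lemma 1 bounds it by $x_j^\top(V_{l-1}^+-V_l^+)x_j$, and these bounds telescope. Therefore
$$Q_{j,k}\le2h_j\quad(j\notin I_0),\qquad Q_{j,k}\le x_j^\top(V_0^+-V_k^+)x_j\le1\quad(j\in I_0).$$

**Concentration.** The stage-$l$ coefficients in $\zeta_{j,k}$ are $\mathcal F_{l-1}$-measurable. So
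$$M_k(\alpha)=\exp(\alpha\zeta_{j,k}-\sigma^2\alpha^2Q_{j,k}/2)$$
is a nonnegative supermartingale starting at one, provided $\alpha$ is known before the first term of the sum is observed.

For a data row, $h_j$ is known at that time. If $h_j=0$, then $x_j=0$ and there is nothing to prove. Otherwise take $\alpha=\pm\sqrt{\ell/(\sigma^2h_j)}$. By Ville's inequality, both supermartingales stay below $e^\ell$ with probability at least $1-2e^{-\ell}=1-\delta/N$. On that event, $|\zeta_{j,k}|\le2\ell/|\alpha|=2\sigma\sqrt{\ell h_j}$.

For a penalty row, average over a centered normal $\alpha$ with variance $N/\sigma^2$. This gives the supermartingale
$$(1+NQ_{j,k})^{-1/2}\exp\Big\{\frac{\zeta_{j,k}^2}{2\sigma^2(Q_{j,k}+1/N)}\Big\}.$$
It stays below $N/\delta$ with probability at least $1-\delta/N$. On that event, $\zeta_{j,k}^2\le\sigma^2h_{j,k}\log(2N^3/\delta^2)\le3\sigma^2\ell h_{j,k}$. A union bound proves (2).

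**The sum of the scores.** Since $\operatorname{rank}V_0\le\operatorname{tr}(V_kV_k^+)$,
$$\sum_{j\in I_0}x_j^\top(V_0^+-V_k^+)x_j\le\operatorname{tr}\{(V_k-V_0)V_k^+\}=\sum_{j\in\mathcal O_k\setminus I_0}x_j^\top V_k^+x_j\le\Gamma_k,$$
where the last step uses Lemma 1. Thus $\sum_jh_{j,k}\le2\Gamma_k+1$. If $V_0\succ0$, then $\Gamma_k=\sum_{l=1}^k\operatorname{tr}(I-V_l^{-1}V_{l-1})$. Applying $1-t\le-\log t$ to the eigenvalues gives the determinant bound. $\square$

## C Proof of Theorem 2

**Part (a).** By Appendix B, $\mathbb E\exp(\alpha\zeta_{j,2}/\sqrt{h_j})\le e^{\alpha^2}$ for each of the $2m$ potential observations, with $0/0=0$. Hence $\mathbb E\max_j|\zeta_{j,2}|/\sqrt{h_j}\le2\sqrt{\log(4m)}$. Combine this with (5) and $W_2\le2W^*$.

**Part (b).** Assume $x\ne0$. Let $X$ have rows $z_j^\top$, and let $\xi=X^\top\epsilon$, where $\epsilon$ is the stage-1 noise. For fixed $\Theta$, the vector $\xi$ is a function of the responses. Let the rule choose $S$ to maximize $x^\top V_S^{-1}\xi$. The stage-2 noise is conditionally centered, so the bias equals $\mathbb E\max_Sx^\top V_S^{-1}\xi$.

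This maximum is $\|x\|_{V^{-1}}$-Lipschitz in $\epsilon$, because $V_S^{-1}VV_S^{-1}\preceq V^{-1}$. By the Gaussian Poincaré inequality, its variance is at most $x^\top V^{-1}x$. Stage 2 adds at most the same amount, which proves the variance bound.

*Relaxing the choice of $S$.* For $\nu\in[0,1]^m$, let $V_\nu=V+\sum_j\nu_jz_jz_j^\top$ and $\Phi(\nu)=x^\top V_\nu^{-1}\xi$. By the Sherman–Morrison formula, $\Phi$ is monotone in each coordinate when the others are fixed. Its maximum is therefore attained at a vertex of the cube. So the bias is at least $\mathbb E\Phi(\nu)$ for any random $\nu\in[0,1]^m$.

*Selecting one scale.* Let $S_0$ attain $W^*(x)$. Put $w_j=x^\top V_{S_0}^{-1}z_j$ and $a=\|w\|_2=\|V_{S_0}^{-1}x\|_V$. Cauchy–Schwarz gives $|w_j|\le a\sqrt{h_j}$, and hence $W^*(x)\ge a$.

Since $\sum_jh_j=D$, the rows with $|w_j|\le a\sqrt{h_j}/(2D)$ contribute at most $a/2$ to $W^*(x)$. Split the other rows dyadically by the ratio $|w_j|/\sqrt{h_j}$. We obtain a set $J$ and $\kappa>0$ such that $\kappa\sqrt{h_j}\le|w_j|\le2\kappa\sqrt{h_j}$ on $J$ and
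$$W_J:=\sum_{j\in J}|w_j|\sqrt{h_j}\ge\frac{W^*(x)}{2\lceil\log_2(2D)\rceil}.$$
In particular,
$$\sum_{j\in J}w_j^2\le2\kappa W_J,\qquad\sum_{j\in J}h_j\le W_J/\kappa. \tag{6}$$

*Perturbing $S_0$.* Put $g_j=z_j^\top V_{S_0}^{-1}\xi$. Since $V\preceq V_{S_0}\preceq2V$, this is a centered normal variable with variance between $h_j/4$ and $h_j$. Let $\tau_j=-1$ on $S_0$ and $\tau_j=1$ elsewhere. Set
$$d_j=\frac{\tau_j}{14}\,1\{j\in J,\ \tau_jw_jg_j<0\},\qquad\nu=1_{S_0}+d\in[0,1]^m .$$
Applying the resolvent identity twice gives
$$\Phi(\nu)=\Phi(1_{S_0})-\sum_jd_jw_jg_j+(d\circ w)^\top XV_\nu^{-1}X^\top(d\circ g),$$
where $\circ$ is the entrywise product.

The first term has mean zero. The second has mean at least $W_J/(28\sqrt{2\pi})$. Since $\|XV_\nu^{-1}X^\top\|\le1$, (6) shows that the third has mean absolute value at most $\sqrt2\,W_J/196$. Therefore
$$\mathbb E\Phi(\nu)\ge\Big(\frac1{28\sqrt{2\pi}}-\frac{\sqrt2}{196}\Big)W_J\ge\frac{W_J}{150}.$$

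**Part (c).** Fix a parameter value and a rule. Write the rule as a function $\mathcal S(\epsilon)$ of the stage-1 noise, and let $(S_*,E)$ be the resulting set and estimation error.

For any $\Theta$ and sign $\varsigma$, consider the rule $y\mapsto\mathcal S(\varsigma(y-X\Theta))$. By symmetry of the noise, $(S,\hat\Theta)$ then has the law of $(S_*,\Theta+\varsigma E)$. Average the risk of $\psi$ over a uniform sign and a uniform $\Theta\in[-R,R]^D$.

Substitute $\vartheta=\Theta+\varsigma E$, and keep only the region $\|\vartheta\|_\infty\le R-\|E\|_\infty$, which is common to both signs. There,
$$\tfrac12\sum_{\varsigma=\pm1}|\psi(S_*,\vartheta)-x^\top\vartheta+\varsigma x^\top E|\ge|x^\top E| .$$
So the worst-case risk of $\psi$ is at least $\mathbb E[\,|x^\top E|\,(1-\|E\|_\infty/R)_+^D]$. Let $R\to\infty$, and then take the supremum over the original parameter and rule. $\square$

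## D Proof of Theorem 3

Apply the next lemma with $b_j=\sqrt{h_{j,k}}$, and then with $b_j=B_j1\{j\in I_0\}$. In each case take the supremum over $a$.

**Lemma 3.** *Let $V=\sum_jx_jx_j^\top$ and $\sum_{x\in\mathcal X}xx^\top\preceq\rho V$, where all vectors are network rows in $\mathbb R^D$. For nonnegative $a$ and $b$,*
$$\sum_{x\in\mathcal X}\sum_ja_xb_j|x^\top V^+x_j|\le4\sqrt\rho\,\log(D+1)\,\|a\|_2\|b\|_2 .$$

*Proof.* Assume $\|a\|_2=\|b\|_2=1$. Add the ground as vertex $0$, replacing each row proportional to $e_u$ by the same multiple of $e_u-e_0$. Then $V$ becomes a Laplacian $L$ on $D+1$ vertices. The numbers $x^\top V^+x_j$ and the domination condition are unchanged.

For $\eta>0$, let
$$\mu_u=\eta+\sum_{j\ni u}b_j^2+\sum_{x\ni u}a_x^2,\qquad\bar\mu=\sum_u\mu_u\le4+\eta(D+1).$$
Put $M=\operatorname{diag}(\mu)$ and $H_\tau=e^{-\tau M^{-1}L}M^{-1}$. This matrix is symmetric and entrywise nonnegative, and $H_{2\tau}=H_\tau MH_\tau$. Its columns $g_\tau^v=H_\tau e_v$ satisfy $\sum_u\mu_ug_\tau^v(u)=1$.

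Write $x=Lf$. Then $x^\top H_\tau x_j=-\frac d{d\tau}f^\top MH_\tau x_j$, and $H_\tau x_j\to0$ as $\tau\to\infty$. Hence
$$x^\top L^+x_j=\int_0^\infty x^\top H_\tau x_j\,d\tau=2\int_0^\infty\sum_v\mu_v\,(x^\top g_\tau^v)(x_j^\top g_\tau^v)\,d\tau .$$
Let $\mathcal I_\tau^v=\sqrt{g_\tau^v}^{\,\top}L\sqrt{g_\tau^v}$. By (3) and the domination condition,
$$\sum_jb_j|x_j^\top g_\tau^v|\le\sqrt{2\mathcal I_\tau^v},\qquad\sum_xa_x|x^\top g_\tau^v|\le\sqrt{2\rho\,\mathcal I_\tau^v}.$$
The sum in the lemma is thus at most $4\sqrt\rho\sum_v\mu_v\int_0^\infty\mathcal I_\tau^v\,d\tau$.

For $\tau>0$, the vector $g=g_\tau^v$ is positive on the component of $v$ and zero elsewhere. On that component, (4) gives
$$-\frac d{d\tau}\sum_u\mu_ug(u)\log g(u)=(\log g)^\top Lg\ge4\mathcal I_\tau^v .$$
The sum being differentiated starts at $-\log\mu_v$. By Jensen's inequality it is never below $-\log\bar\mu$. So $4\int_0^\infty\mathcal I_\tau^v\,d\tau\le\log(\bar\mu/\mu_v)$.

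Finally, $\sum_v\mu_v\log(\bar\mu/\mu_v)\le\bar\mu\log(D+1)$. Let $\eta\to0$. $\square$

## E Proof of Theorem 4

Here the data rows are $x_k=\omega e_{v_k}$, with $\omega^2=c(1-c)\ge c/2$.

**Lemma 4.** *In the setting of Theorem 4, for every sequence $v_1,\dots,v_n$ and every nonnegative $b$,*
$$\sum_{k=1}^n\Big(\sum_{j\in\mathcal O_k}b_j|x_k^\top V_k^{-1}x_j|\Big)^2\le2\ell_1^3\|b\|_2^2 .$$

*Proof.* Assume $\|b\|_2=1$. Put $\mu_u=\frac14\sum_{j\ni u}b_j^2+\frac1{2D}$, so that $\sum_u\mu_u\le1$. Let $M=\operatorname{diag}(\mu)$ and $G_{k,\tau}=(V_k+\tau M)^{-1}$. This inverse is entrywise nonnegative, because $V_k+\tau M$ is positive definite with nonpositive off-diagonal entries. Differentiating in $\tau$ shows that
$$V_k^{-1}=\int_0^\infty G_{k,\tau}MG_{k,\tau}\,d\tau. \tag{7}$$

*One column.* Fix $k,\tau,v$ and put $g=G_{k,\tau}e_v$. Write $V_k=\operatorname{diag}(\kappa)+\lambda L$, where $\kappa_u\ge\gamma$ and $\sum_u\kappa_u\le\gamma D+n$. The numbers $P_u=(\kappa_u+\tau\mu_u)g(u)$ satisfy $\lambda Lg=e_v-P$, so they sum to one.

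Work on the component of $v$, where $g>0$. By (4), Jensen's inequality, and $P_v\le1$,
$$4\lambda\sqrt g^{\,\top}L\sqrt g\le\sum_uP_u\log\frac{g(v)}{g(u)}\le\log\frac{\gamma D+n+\tau}{\gamma+\tau/(2D)}\le\ell_1-4 .$$
Also $\sum_u\kappa_ug(u)\le1$, so $\sqrt g^{\,\top}V_k\sqrt g\le\ell_1/4$. Since $\sum_u\mu_ug(u)\le1/\tau$, inequality (3) gives
$$\sum_{j\in\mathcal O_k}b_j|x_j^\top g|\le\sqrt{2\ell_1/\tau}.$$
Insert this in (7) and use $x_k\ge0$:
$$\sum_{j\in\mathcal O_k}b_j|x_k^\top V_k^{-1}x_j|\le\sqrt{2\ell_1}\int_0^\infty\tau^{-1/2}\,x_k^\top G_{k,\tau}\mu\;d\tau. \tag{8}$$

*Summing over decisions.* Apply Lemma 1 to the matrices $V_k+\tau M$ and telescope:
$$\sum_k(x_k^\top G_{k,\tau}\mu)^2\le\mu^\top G_{0,\tau}\mu\le\min(1/\gamma,1/\tau).$$
This sum is also at most $n/\tau^2$, because each $x_k^\top G_{k,\tau}\mu$ is at most $1/\tau$. By Minkowski's inequality, the $\ell_2$ norm over $k$ of (8) is at most
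$$\sqrt{2\ell_1}\int_0^\infty\tau^{-1/2}\min\big(\gamma^{-1/2},\tau^{-1/2},\sqrt n/\tau\big)\,d\tau=\sqrt{2\ell_1}\,\{4+\log(n/\gamma)\}\le\sqrt2\,\ell_1^{3/2}.\qquad\square$$

**Overall bound.** Work on the event of Theorem 1. Then $U_k(v)\ge\Theta_v$ for all $v$. The regret at decision $k$ is therefore at most $\pi_k\{U_k(v_k)-\Theta_{v_k}\}$, which is at most
$$\frac2\omega\Big\{2\sigma\sqrt\ell\,W_{k-1}(x_k)+B\|x_k\|_{V_{k-1}^{-1}}\Big\}.$$
It is also at most $2$. At most $2\Gamma_n$ decisions have $h_k>1/2$, and they contribute at most $4\Gamma_n$.

For the other decisions, use $V_{k-1}^{-1}x_k=V_k^{-1}x_k/(1-h_k)$ and the fact that $h_{j,k}$ is nondecreasing in $k$. These give
$$\|x_k\|^2_{V_{k-1}^{-1}}\le2h_k,\qquad W_{k-1}(x_k)\le2\sum_{j\in\mathcal O_k}\sqrt{h_{j,n}}\,|x_k^\top V_k^{-1}x_j| .$$
Apply Cauchy–Schwarz and Lemma 4 with $b_j=\sqrt{h_{j,n}}$. These decisions contribute at most
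$$\frac2\omega\big(4\sqrt2\,\sigma\sqrt\ell\,\ell_1^{3/2}+B\big)\sqrt{n(2\Gamma_n+1)} .$$
The inequality $\omega^2\ge c/2$ completes the proof. $\square$

## F Proof of Theorem 5

**The design.** Let $r$ be even, and put $q=2^r$ and $T=r+2$. Form layers $0,\dots,T$, each with nodes $u\in\{0,1\}^r$. Nodes in even layers are users, and nodes in odd layers are time points. Absorb $\theta$ into the user effects and reverse the sign of the time effects. Up to sign, an observation then measures a feature's inner product with the difference of two node parameters.

Let $(f_0^l,f_1^l)$ be the standard basis of $\mathbb R^2$ for even $l$, and that basis rotated by $45$ degrees for odd $l$. For $0\le l<T$, $u\in\{0,1\}^r$, and $b\in\{0,1\}$, include a row $(l,u,b)$ with feature $f_b^l$. It joins node $u$ of layer $l$ to the node of layer $l+1$ obtained by adding $b$, modulo two, to bit $l\bmod r$ of $u$.

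Take two copies of this chain and identify their first layers and their last layers. The result has $K=Tq$ users, $K$ time points, and $4K$ rows.

**The hat matrix.** Stack the parameters of layer $l$ of a chain into $\vartheta_l\in\mathbb R^{2q}$. The rows at level $l$ measure $A_l'\vartheta_{l+1}-A_l\vartheta_l$. Both matrices are orthogonal, because each node meets two orthonormal features on each side.

Let $X$ be the design matrix, and write a vector in $\ker X^\top$ as $(\varrho_l,\varrho_l')_l$ for the two chains. The interior layers force $\varrho_l=A_lA_{l-1}'^\top\varrho_{l-1}$, and likewise for $\varrho'$. The first layer forces $\varrho_0'=-\varrho_0$, and the last layer adds no further condition. Thus $\varrho_l=-\varrho_l'=U_l\varrho_0$, where $U_0=I$ and $U_l=A_lA_{l-1}'^\top U_{l-1}$ is orthogonal.

The projection onto this kernel has blocks $\pm U_lU_{l'}^\top/(2T)$. The hat matrix $XV^+X^\top$ is the identity minus this projection. Its diagonal blocks equal $hI$, where $h=1-1/(2T)\ge7/8$.

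An entry of $A_lA_{l-1}'^\top$ is $\pm2^{-1/2}$ when its two rows meet at a node, and is zero otherwise. From any row at level $0$, exactly one sequence of such steps reaches each row at level $r+1$. Indeed, the choices of $b$ at levels $1,\dots,r$ control the $r$ bits of the node, and the last choice selects the feature. So every entry of $U_{r+1}$ is $\pm(2q)^{-1/2}$.

**The rules.** Let $J$ be level $r+1$ of the first chain, and let $x$ be any of the $2q$ rows at level $0$ of that chain. With $\xi=X^\top\epsilon$ as in Appendix C, for $j\in J$ we have
$$w_j:=x^\top V^+z_j=\pm\frac1{2T\sqrt{2q}},\qquad g_j:=z_j^\top V^+\xi\ \text{ independent }N(0,h).$$
Consider the rule $S=\{j\in J:w_jg_j<0\}$. Whichever $x$ we chose, $S$ is a uniformly random subset of $J$.

Let $\epsilon_j'$ be the stage-2 errors. The Woodbury identity on the span of the rows gives
$$x^\top(\hat\Theta-\Theta)=x^\top V^+\xi+\frac1{1+h}\sum_{j\in S}w_j(\epsilon_j'-g_j).$$
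Its mean is
$$\frac{\sqrt{2q}}{2T}\cdot\frac{\sqrt h}{(1+h)\sqrt{2\pi}}\ge\frac{\sqrt q}{8T}.$$
The two terms have standard deviations at most $1$ and $1/(2T)$, so the variance is at most $2$. By Chebyshev's inequality, the error is at least $\sqrt q/(16T)$ with probability at least $1-512T^2/q$. This exceeds $3/4$ for large $r$.

**Conclusion.** Coverage under this rule forces $\hat w(S,x)\ge\sqrt q/(16T)$ with probability at least $1/2$. That event depends only on $S$. It therefore has the same probability when $S$ is drawn uniformly from the subsets of $J$ without looking at the responses.

This holds for $2q$ of the $4Tq$ rows. The expected average half-width is thus at least
$$\frac{\sqrt q}{64T^2}=\frac{\sqrt K}{64T^{5/2}},$$
and $T\le\log_2K$. $\square$
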